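\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{mainthm}{Main Theorem}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of Kurumadani's Upper Bound for Local Learning Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The local learning coefficient measures the effective complexity of a singular
statistical model near a true parameter. Kurumadani gave an explicit upper bound
for it in a class of models containing three-layer neural networks. The original
proof constructs normal crossings on the charts of a tower of blow-ups.

We prove the bound by one change of variables in an integral. For each positive
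integer $m$, the implicit function theorem supplies a family of sets, indexed by
a small number $t$, on which the Kullback--Leibler divergence is $O(t^{2m})$ and
whose volume is comparable to an explicit power of $t$. The three cases of the
formula come from the choice of $m$. The proof needs no induction and no lower
estimate for the divergence. It also shows that the linear independence
hypothesis of the original theorem can be removed.
\end{abstract}

\begin{keyword}
three-layer neural networks \sep singular learning theory \sep
real log canonical threshold \sep volume scaling
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

A neural network with more hidden units than it needs has a degenerate Fisher
information matrix at its true parameters. In Watanabe's theory \cite{Wat09}, the
Bayesian asymptotics of such a model are described by its learning coefficient,
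which replaces half the number of parameters. This invariant enters the
model-selection criterion of Drton and Plummer \cite{DP17}, and Lau et al.\
\cite{Lau} use its local version to measure the complexity of trained networks.

Explicit values are usually obtained by resolving singularities. Aoyagi and
Watanabe \cite{AW05} did this for reduced-rank regression, and Aoyagi
\cite{Aoy09,Aoy13} found values and bounds for the Vandermonde matrix type
singularities of three-layer networks. Kurumadani \cite{Kur26} then proved a
general upper bound in terms of the Taylor expansion of the log-likelihood ratio.
That proof, the only one we know of, uses $m_L+1$ successive blow-ups, in the
notation of Section~\ref{sec:main}. It follows several families of remainder
terms through an induction, verifies a normal crossing on each terminal chart,
and minimizes over the resulting exponents \cite[Appendices B and D]{Kur26}.

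Here we replace that construction by the single substitution \eqref{eq:pi}. An
upper bound on the learning coefficient only requires a large set on which the
divergence is small. We therefore need to check only that the substitution makes
the log-likelihood ratio divisible by $t^m$, and to compute one triangular
Jacobian. We never have to show that a leading coefficient is nonzero, which was
the purpose of the linear independence hypothesis in \cite{Kur26}.

The argument draws on several earlier ideas. The description of the learning
coefficient by volumes is due to Watanabe \cite[Theorem 7.1]{Wat09}. Bounding a
log canonical threshold by assigning weights to coordinates is classical; see
Koll\'ar \cite[Proposition 8.13]{Kol97}, Paemurru \cite[Proposition 3.2]{Pae24}
for weights that may vanish, and Lin \cite{Lin17} for real ideals. The closest
precursor in method is Watanabe's bound for $\tanh$ networks learning the zero
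function \cite{Wat01}, as restated in \cite[Section 5]{Wat26}. There the input
weights are confined to a shrinking ball, the output weights are integrated out,
and the rate of shrinking is optimized. This gives an expression of the same
shape as \eqref{eq:family} below, but uses the linearity of the network in its
output weights. From \cite{Kur26} we keep the idea of taking normalized
coefficient functions as coordinates, and the use of the standard identity
\eqref{eq:K}. We do not invoke any result of that paper.

Section~\ref{sec:main} states the theorem, and Section~\ref{sec:nn} records its
consequence for networks. Section~\ref{sec:proof} contains the complete proof,
and Section~\ref{sec:concl} concludes. The appendices, which the proof does not
use, treat the network application and three examples.

\subsubsection*{Notation and assumptions}

Let $p(x|w)$, $w\in\Theta\subset\R^d$, be a statistical model. Suppose that the
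origin $P$ lies in the interior of $\Theta$ and realizes the true distribution
$q$. With $X\sim q$, put
\[
 f(x|w):=\log\frac{q(x)}{p(x|w)},\qquad K(w):=\E[f(X|w)]\ge0 .
\]
We work in the setting of \cite{Kur26}. Near $P$:
\begin{itemize}
\item[(A1)] $w\mapsto f(X|w)$ is analytic with values in $L^2(q)$, so that $K$
is analytic, and $K\not\equiv0$, so that the learning coefficient is defined;
\item[(A2)] derivatives in $w$ may be taken under the expectation;
\item[(A3)] $p(\cdot|w)$ puts no mass where $q$ vanishes, that is,
$\E[e^{-f(X|w)}]=1$.
\end{itemize}
Assumption (A3) is implicit in \cite{Kur26}, where it is used to prove Lemma~B.1.
The theorem is false without it (Appendix~B). We write $\xi_+:=\max\{\xi,0\}$.

Resolution of singularities enters only through the definition of the learning
coefficient.

\begin{thm}[{Hironaka \cite{Hir64}; see \cite[Theorem 2.3]{Wat09}}]
There are an open neighborhood $W$ of $P$, a real analytic manifold $U$, and a
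proper analytic map $\rho:U\to W$ that is an isomorphism over
$W\setminus K^{-1}(0)$, with the following property. Each zero $Q$ of
$K\circ\rho$ is the center of a chart in which $K\circ\rho$ and $\det\rho'$ equal
$\prod_i u_i^{k_i}$ and $\prod_i u_i^{\eta_i}$, respectively, up to nowhere
vanishing analytic factors. Here $k_i,\eta_i\in\mathbb Z_{\ge0}$.
\end{thm}

\begin{dfn}
The \emph{local learning coefficient} at $P$ is
$\lambda_P:=\inf_Q\min_i(\eta_i+1)/k_i$, where a quotient with $k_i=0$ counts as
$\infty$.
\end{dfn}

We use only the following familiar consequence:
\begin{equation}\label{eq:int}
 0<z<\lambda_P\quad\Longrightarrow\quad
 \int_V K(w)^{-z}\,dw<\infty\ \text{ for some ball $V$ centered at $P$.}
\end{equation}
Indeed, finitely many small coordinate cubes cover the compact fiber
$\rho^{-1}(P)$, and by properness they cover $\rho^{-1}(V)$ for a small ball $V$.
The set $K^{-1}(0)$ is null, so we may pull the integral back by $\rho$. On each
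cube the new integrand is at most a constant times
$\prod_i|u_i|^{\eta_i-zk_i}$, and all these exponents exceed $-1$.

\section{Main Theorem}\label{sec:main}

Split the parameter as $w=(\theta,a,b)\in\R^r\times\R^\alpha\times\R^\beta$, where
$r\ge0$ and $\alpha,\beta\ge1$. Let $\gamma\in\mathbb Z_{\ge1}\cup\{\infty\}$,
and let $(m_s)$ and $(n_s)$ be sequences of $\gamma$ positive integers with
$m_1<m_2<\cdots$. Suppose that $f$ has a Taylor expansion
\begin{equation}\label{eq:exp}
 f(X|0,a,b)=\sum_{s=1}^{\gamma}\sum_{n=1}^{n_s}g_{s,n}(a,b)Z_{s,n}
 +\sum_{s=1}^\infty h_s(a,b)W_s ,
\end{equation}
meaning that the two sides agree coefficient by coefficient at the origin. Here
$Z_{s,n}$ and $W_s$ are random variables, $g_{s,n}$ and $h_s$ are analytic, and
$g_{s,n}$ has lowest degree $m_s$ in $b$. Its part of degree $m_s$ in $b$ is
denoted by $\bar g_{s,n}$.

Let $L$ be the least index with $n_1+\dots+n_L\ge\alpha$, or $L:=\gamma$ if there
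is none. Put
\[
 n_s^*:=n_s\quad(s<L),\qquad
 n_L^*:=\min\Bigl\{n_L,\ \alpha-\sum_{s<L}n_s\Bigr\},\qquad
 \ell:=\sum_{s=1}^Ln_s^* .
\]
We call $g_{s,n}$ \emph{selected} if $s\le L$ and $n\le n_s^*$. There are
$\ell=\min\{\alpha,\sum_s n_s\}$ selected functions. In particular, either every
$g_{s,n}$ is selected or $\ell=\alpha$.

\begin{mainthm}
Assume the following conditions, labeled as in \cite{Kur26}.
\begin{itemize}
\item[(i)] Every $g_{s,n}$ vanishes on $\{a=0\}$.
\item[(ii)] For some $\hat b\ne0$, the Jacobian matrix of the selected
$\bar g_{s,n}$ with respect to $a$ has rank $\ell$ at $(a,b)=(0,\hat b)$.
\item[(iv)] Every $h_s$ lies in $I^2$, where $I$ is the ideal generated by all
the $g_{s,n}$ in the ring of analytic germs at the origin.
\end{itemize}
Let $\kappa$ be the largest $k\in\{0,\dots,L\}$ with
$\sum_{s=1}^km_sn_s^*\le\beta$. Then
\begin{equation}\label{eq:main}
 \lambda_P\le\frac r2+
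 \begin{cases}
 \dfrac{\beta}{2m_1}&\text{if }\kappa=0,\\[2ex]
 \dfrac{\beta+\sum_{s=1}^{\kappa}(m_{\kappa+1}-m_s)n_s^*}{2m_{\kappa+1}}
   &\text{if }1\le\kappa\le L-1,\\[2ex]
 \dfrac{\sum_{s=1}^Ln_s^*}{2}&\text{if }\kappa=L.
 \end{cases}
\end{equation}
\end{mainthm}

This is the Main Theorem of \cite{Kur26} without its condition (iii), which asks
that the variables $\partial f/\partial\theta_i|_P$ and $Z_{s,n}$ $(s\le L)$ be
linearly independent. Our proof also uses (iv) only in the weaker form
$h_s\in I$.

We shall prove that, for every positive integer $m$,
\begin{equation}\label{eq:family}
 \lambda_P\le\frac{D(m)}{2m},\qquad
 D(m):=mr+\beta+\sum_{s=1}^L(m-m_s)_+\,n_s^* .
\end{equation}
The first two cases of \eqref{eq:main} are \eqref{eq:family} with
$m=m_{\kappa+1}$, and the third is its limit as $m\to\infty$.

\begin{rem}
In \cite[Remark 2.1]{Kur26}, twice the second term of \eqref{eq:main} is
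interpreted as the largest quantity of goods that can be bought with budget
$\beta$ when $n_s^*$ units are offered at price $m_s$. The bounds
\eqref{eq:family} are the dual side of this linear program. If
$0\le x_s\le n_s^*$ and $\sum_sm_sx_s\le\beta$, then
\[
 \sum_sx_s=\frac1m\sum_sm_sx_s+\frac1m\sum_s(m-m_s)x_s\le\frac{D(m)}m-r .
\]
Hence no other choice of $m$ improves \eqref{eq:main}.
\end{rem}

\section{Upper bounds for three-layer neural networks}\label{sec:nn}

Consider the model
\[
 Y=\sum_{i=1}^Ha_i\,\sigma(b_i^\top X)+\mathcal N,\qquad
 a_i\in\R^M,\quad b_i\in\R^N .
\]
The input $X$ is bounded and not almost surely zero, and $\mathcal N$ is an
independent standard normal vector. The activation $\sigma$ is real analytic on
$\R$, with Taylor series $\sum_{s=1}^\gamma c_sx^{m_s}$ at $0$, where $c_s\ne0$
and $1\le m_1<m_2<\cdots$. Suppose that the true distribution is given by a
network with $H^*<H$ hidden units. Let $P_1$ be the parameter obtained by
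appending $J:=H-H^*$ units with zero weights to that network.

List the monomials in $N$ variables whose degree is one of the $m_s$, in order of
nondecreasing degree. Retain the first $J$ of them, or all of them if there are
fewer, and let $d_1,\dots,d_{J'}$ be the degrees of those retained.

\begin{cor}\label{cor:nn}
In this setting,
\[
 \lambda_{P_1}\le\frac{(M+N)H^*}{2}
 +\inf_{m\in\mathbb Z_{\ge1}}\frac{NJ+M\sum_{j=1}^{J'}(m-d_j)_+}{2m}.
\]
\end{cor}

The hypotheses of the Main Theorem are checked in Appendix~A. In
\cite[Section 3]{Kur26} this bound is obtained under a linear independence
assumption, and for a general polynomial $\sigma$ only when $H^*=0$.
Corollary~\ref{cor:nn} also covers inputs with finite support, symmetric
configurations of the true weights, and polynomial activations with $H^*>0$. It
need not be sharp in these cases.

\section{Proof of the Main Theorem}\label{sec:proof}

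Fix a positive integer $m$. As noted above, it suffices to prove
\eqref{eq:family}. Write $g_1,\dots,g_\ell$ for the selected functions and
$\mu_1,\dots,\mu_\ell$ for their lowest degrees in $b$. Thus $\mu_j\le m_L$.

\subsection*{Step 1: The substitution}

Renumber the components of $a$ so that the first $\ell$ columns of the matrix in
(ii) are independent. For $(a,v,t)$ near the origin of
$\R^\alpha\times\R^\beta\times\R$, define $G=(G_1,\dots,G_\alpha)$ by
\[
 G_j(a,v,t):=t^{-\mu_j}g_j\bigl(a,t(\hat b+v)\bigr)\quad(j\le\ell),\qquad
 G_j(a,v,t):=a_j\quad(j>\ell).
\]
By the definition of $\mu_j$, the map $G$ is analytic also at $t=0$, and
$G_j(a,0,0)=\bar g_j(a,\hat b)$ for $j\le\ell$. Hence $\partial_aG(0)$ is
invertible by (ii), while $G(0,v,t)=0$ by (i). By the analytic implicit function
theorem, the equation $G(a,v,t)=u$ has a unique small solution $a=\Psi(u,v,t)$,
which is analytic and satisfies
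\begin{equation}\label{eq:Psi}
 \Psi(0,v,t)=0,\qquad \det\partial_u\Psi(0)\ne0 .
\end{equation}

Put $e_j:=(m-\mu_j)_+$ for $j\le\ell$ and $e_j:=0$ for $j>\ell$, and write
$t^eu:=(t^{e_j}u_j)_{j\le\alpha}$. For
$y=(x,u,v)\in\R^r\times\R^\alpha\times\R^\beta$, substitute
\begin{equation}\label{eq:pi}
 (\theta,a,b)=\pi_t(y):=\bigl(t^mx,\ \Psi(t^eu,v,t),\ t(\hat b+v)\bigr).
\end{equation}
This is analytic in $(t,y)$ near the origin, and $\pi_0(0)=P$. For $t>0$ the map
$\pi_t$ is injective, because $x=t^{-m}\theta$, $v=t^{-1}b-\hat b$, and
$u_j=t^{-e_j}G_j(a,v,t)$. Its Jacobian matrix is block triangular, and
$mr+\sum_je_j+\beta=D(m)$, so
\begin{equation}\label{eq:jac}
 \det\pi_t'(y)=t^{D(m)}\det(\partial_u\Psi)(t^eu,v,t).
\end{equation}

\subsection*{Step 2: The log-likelihood ratio is divisible by $t^m$}

Divisibility refers to Taylor series in $(t,y)$ at the origin. We first show that
\eqref{eq:pi} turns every $g_{s,n}$ into a multiple of $t^m$.

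A selected function $g_j$ becomes $t^{\mu_j}G_j=t^{\mu_j+e_j}u_j$, and
$\mu_j+e_j\ge m$.

If $g_{s,n}$ is not selected, then $s\ge L$ and $\ell=\alpha$. In that case
$e_j\ge(m-m_L)_+$ for all $j\le\alpha$. Since $\Psi(0,v,t)=0$, each component of
$a=\Psi(t^eu,v,t)$ is divisible by $t^{(m-m_L)_+}$. Every monomial of $g_{s,n}$
contains a component of $a$, by (i), and has degree at least $m_L$ in $b$. It
therefore becomes a multiple of $t^{(m-m_L)_++m_L}$, and hence of $t^m$.

Since $h_s\in I$, every $h_s$ becomes a multiple of $t^m$ as well. By the chain
rule, each Taylor coefficient after the substitution is a finite, nonrandom
linear combination of Taylor coefficients at $P$. We may thus substitute term by
term in \eqref{eq:exp}, and $f(X|0,a,b)$ becomes a multiple of $t^m$. Finally,
every monomial of $f(X|\theta,a,b)-f(X|0,a,b)$ contains some $\theta_i=t^mx_i$.
So $t^m$ divides $f(X|\pi_t(y))$.

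\subsection*{Step 3: Integration}

By (A3),
\begin{equation}\label{eq:K}
 K(w)=\E\bigl[e^{-f(X|w)}-1+f(X|w)\bigr].
\end{equation}
The power series $e^{-\xi}-1+\xi$ is divisible by $\xi^2$. By Step~2, the
expression in brackets is therefore divisible by $t^{2m}$ when $w=\pi_t(y)$.
Assumption (A2) and the chain rule allow us to take expectations coefficient by
coefficient, so $t^{2m}$ divides the analytic function $K(\pi_t(y))$.

Let $0<z<\lambda_P$, and take $V$ as in \eqref{eq:int}. By this divisibility,
\eqref{eq:Psi}, and \eqref{eq:jac}, there are $c,C,\delta>0$ such that
\[
 \pi_t(y)\in V,\qquad K(\pi_t(y))\le Ct^{2m},\qquad
 |\det\pi_t'(y)|\ge c\,t^{D(m)}
\]
whenever $0<t<\delta$ and $y\in(-\delta,\delta)^d$. Since $\pi_t$ is injective,
for each such $t$ we have
\[
 \int_VK(w)^{-z}\,dw
 \ge\int_{(-\delta,\delta)^d}K(\pi_t(y))^{-z}\,|\det\pi_t'(y)|\,dy
 \ge(2\delta)^dc\,C^{-z}\,t^{D(m)-2mz}.
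\]
The left side is finite and does not depend on $t$. Letting $t\to0$ gives
$2mz\le D(m)$. As $z\in(0,\lambda_P)$ was arbitrary, this proves
\eqref{eq:family}, and with it the Main Theorem. \qed

\section{Conclusion}\label{sec:concl}

Kurumadani's bound compares two orders of vanishing along one substitution: the
Jacobian has order $D(m)$, and the divergence has order at least $2m$. Neither
fact depends on linear independence of the random coefficients.

Our argument gives upper bounds only. It does not address the supplementary
statements on equality and multiplicity in \cite[Remark 2.2]{Kur26}, which require
lower estimates for $K$. Applying similar substitutions near directions $\hat b$
at which the rank in (ii) drops is a possible route to sharper bounds.

\section*{Appendix A. Verification of the assumptions for networks}

We prove Corollary~\ref{cor:nn}. Let $\theta$ be the displacement of the weights
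of the first $H^*$ units from their true values, and let $a$ and $b$ collect the
output and input weights of the other $J$ units. Then
$(r,\alpha,\beta)=((M+N)H^*,MJ,NJ)$. If $\Delta$ denotes the network output minus
the true output, then under the true distribution
\[
 f=-\mathcal N^\top\Delta+\tfrac12\|\Delta\|^2,\qquad K=\tfrac12\E\|\Delta\|^2 .
\]
The analyticity in (A1), and (A2) and (A3), hold because $X$ is bounded, $\sigma$
is analytic, and the noise is Gaussian. Moreover $K\not\equiv0$, because $0$ is
an isolated zero of $\sigma$ and $X$ is not almost surely zero.

At $\theta=0$, the $k$-th component of $\Delta$ is, in multi-index notation,
\[
 \Delta_k=\sum_{s=1}^\gamma\sum_{|\nu|=m_s}c_s\frac{m_s!}{\nu!}X^\nu g_{\nu,k},
 \qquad g_{\nu,k}:=\sum_{i>H^*}(a_i)_k\,b_i^\nu .
\]
This gives \eqref{eq:exp} with $n_s=M\binom{m_s+N-1}{m_s}$, and (i) and (iv)
hold. Order the $g_{\nu,k}$ first by $\nu$, following the list in
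Section~\ref{sec:nn}, and then by $k$. The selected functions are exactly those
belonging to the $J'$ retained monomials.

After reordering rows and columns, the matrix in (ii) is block diagonal, with $M$
copies of the $J'\times J$ matrix $(b_i^\nu)_{\nu,i}$. Distinct monomials are
linearly independent functions, so the vectors $(\xi^\nu)_\nu$ with $\xi\in\R^N$
span $\R^{J'}$. Since $J'\le J$, we can choose the $b_i$ so that the columns
contain a basis. Thus (ii) holds, and \eqref{eq:family} gives the corollary. \qed

\section*{Appendix B. Illustrative examples}

\paragraph{A $\tanh$ network}
Take $M=N=1$, $H=4$, $H^*=1$, and $\sigma=\tanh$, as in
\cite[Appendix C]{Kur26}. Number the redundant units $1,2,3$. The selected
functions are $g_j=\sum_{i=1}^3a_ib_i^{2j-1}$ for $j=1,2,3$, and
$\hat b=(1,2,3)$ satisfies (ii). With $m=3$, the substitution \eqref{eq:pi}
scales
\[
 (\theta_1,\theta_2;\,G_1,G_2,G_3;\,b_1,b_2,b_3)
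 \quad\text{by}\quad(t^3,t^3;\,t^2,1,1;\,t,t,t).
\]
The Jacobian has order $11$ and $K=O(t^6)$, so $\lambda_P\le11/6$. This is the
value reached in \cite{Kur26} after six blow-ups.

\paragraph{Condition (ii) cannot be omitted}
Let the model be the normal distribution with variance $1$ and mean
$g_{1,1}=\|a\|^2\|b\|^2$, where $a,b\in\R^3$. All the other hypotheses hold with
$r=0$, $\gamma=n_1=1$, and $m_1=2$, and the right side of \eqref{eq:main} is
$1/2$. However, $K=\frac12\|a\|^4\|b\|^4$ has $\lambda_P=3/4$.

\paragraph{Assumption (A3) cannot be omitted}
Let $a,b\in\R$. Give weight $e^{-a^2b^2}$ to the normal distribution with mean
$ab^2$ and variance $1$, and put the remaining mass on one point outside $\R$.
Then
\[
 f=-ab^2X+a^2b^2+\tfrac12(ab^2)^2 .
\]
All four conditions of \cite{Kur26} hold with $g_{1,1}=ab^2$ and
$g_{1,2}=a^2b^2$, and the right side of \eqref{eq:main} is $1/4$. However,
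$K=a^2b^2(1+b^2/2)$ has $\lambda_P=1/2$.

\end{document}
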